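# SALT: Single-Pass Alignment Thresholding for Near-Optimal Fisher Information Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-determinant of the Fisher matrix is a standard objective for choosing $k$ of $N$ training examples. One-pass selectors with a guarantee for it store either the selected gradients or a $d\times d$ matrix. Large-scale methods therefore use a diagonal or projected matrix and lose the guarantee. We prove that this compromise is unnecessary when the data are shuffled and each example carries a bounded signal $L=\alpha\max_i\|g_i\|^2$. Our selector, SALT, reads each gradient once, decides immediately, and uses $O(d\log^2N)$ memory and time per example for fixed $L$ and accuracy. It obtains a constant fraction of the optimum of the exact, full-matrix objective on every dataset, once $k$ exceeds a constant. For small $L$ the fraction is $1-O(L\log(1/L))$. This rate is optimal among online selectors, even those with unlimited memory, and offline greedy selection does not attain it. The main tool is a uniform sketching theorem: $O(\varepsilon^{-2}\log N)$ Gaussian probes estimate the log-determinants of all $2^N$ subsets simultaneously.

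## 1 Introduction

Information-based data selection scores a subset $S$ by $\log\det(I+\alpha\sum_{i\in S}g_ig_i^\top)$, where $g_i\in\mathbb R^d$ is the gradient of example $i$. Greedy selection achieves a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). However, the standard computation of one marginal gain takes about $d\min(k,d)$ operations and as much memory. For language models this is prohibitive.

SPICE (Chang et al., 2026) proposes a cheaper route. It diagonalizes the Fisher matrix and accounts for interactions through one inner product, the alignment of a candidate with the running mean of the selected gradients. Its analysis concerns the full matrix, though, and its bound on interactions assumes that $\alpha$ times that matrix has norm below one. The cheap score has no comparable guarantee (Section 3). This leaves open the question behind the method: *can alignment with a few running means of gradients deliver nearly all of the true Fisher information?*

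We show that it can, using two ideas. First, the information in a subset equals, up to a small relative error, the cost of fitting a few random linear teachers on that subset. **The same teachers work for all subsets at once**, so a selector cannot overfit them. Second, these fitting problems can be solved by stochastic gradient steps while the subset is being chosen. The resulting rule keeps an example when the running means predict its teacher labels badly.

We make three contributions.

(1) **Uniform Probing.** A single draw of $O(\varepsilon^{-2}\log N)$ probes preserves the utility of every subset, under every weighting and every $\alpha$ (Theorem 1).

(2) **One-Pass Algorithm.** SALT has an explicit approximation ratio $\rho(L)$ that does not depend on $N$, $k$, $d$ or the curvature. Its time and memory are within logarithmic factors of those of one epoch of SGD (Theorem 2).

(3) **Matching Lower Bound.** For large budgets, the optimal online ratio is $1-\Theta(L\log(1/L))$ as $L\to0$ (Theorem 3). Storing the whole Fisher matrix thus improves the worst-case loss by at most a constant factor.

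| Selector | Access to the data | Numbers stored | Ratio for the exact objective |
|---|---|---|---|
| Greedy | $k$ passes | $d\min(k,d)$ | $1-1/e$ |
| Badanidiyuru et al. (2014) | one pass | at least $d\min(k,d)$ | $1/2-\varepsilon$ |
| Agrawal et al. (2019) | one shuffled pass | at least $d\min(k,d)$ | $1-1/e-\varepsilon$ |
| **SALT** | one shuffled pass, final decisions | $O_{\varepsilon,L}(d\log^2N)$ | $(1-\varepsilon)\rho(L)$ |

## 2 Theoretical Guarantees

### 2.1 Preliminaries

Logarithms are natural. Time counts arithmetic operations, and memory counts real numbers.

**Definition 1 (Fisher utility).** Put $v_i=\sqrt\alpha\,g_i$ and $L=\max_i\|v_i\|^2>0$. For weights $w\in[0,\infty)^N$, let
$$M_w=\sum_iw_iv_iv_i^\top,\qquad F(w)=\log\det(I+M_w).$$
We identify a set with its indicator vector and define
$$\mathrm{OPT}=\max_{|S|\le k}F(S),\qquad \mathrm{OPT}^*=\max\Big\{F(w):w\in[0,1]^N,\ \sum_iw_i\le k\Big\}.$$

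Thus $\mathrm{OPT}^*\ge\mathrm{OPT}\ge\log(1+L)$. Submodularity gives $F(S)\le|S|\log(1+L)$.

**Definition 2 (Online selector).** An online selector knows $N$, $k$ and $L$. It receives an arbitrary dataset in uniformly random order. It must keep or discard each example on arrival, irrevocably, and may keep at most $k$.

We make no assumption on the spectrum of the Fisher matrix. In particular, $\|M_S\|$ may be as large as $kL$.

### 2.2 Uniform Probing: Beyond One Subset at a Time

For a fixed matrix, random quadratic forms estimate the trace (Hutchinson, 1990). A union bound over all $k$-subsets would need about $k\log(N/k)$ probes, which is no cheaper than storing the selected gradients. The next theorem removes the factor $k$.

**Theorem 1 (Uniform probing).** *Let $\varepsilon,\delta\in(0,1)$ and $m\ge8\varepsilon^{-2}\log(4N/\delta)$. Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $1-\delta$,*
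$$(1-\varepsilon)\operatorname{tr}X\le\frac1m\sum_{\ell=1}^m z_\ell^\top Xz_\ell\le(1+\varepsilon)\operatorname{tr}X\tag{1}$$
*holds simultaneously for all $w\in[0,\infty)^N$, both for $X=M_w(I+M_w)^{-1}$ and for $X=\log(I+M_w)$.*

The proof is in Appendix A. Note that $\operatorname{tr}\log(I+M_w)=F(w)$. The gradients themselves are never projected, so $F(w)$ may far exceed what an $m$-dimensional Fisher matrix could represent.

### 2.3 Near-Optimal Selection in One Pass

Define
$$q(x)=\frac{\log(1+x)}x=\int_0^1\frac{du}{1+ux},\qquad \rho(L)=\int_0^1q\Big(\frac L{s(1-s)}\Big)\,ds .$$

**Theorem 2 (Main guarantee).** *Let $0<\varepsilon\le1/20$ and $N\ge k\ge9\varepsilon^{-3}\log\frac1{\varepsilon\rho(L)}$. SALT (Algorithm 1) is an online selector whose memory and time per example are*
$$O\big(d\,\varepsilon^{-3}\log N\,\log(N+NL)\big).$$
*On every dataset, its output satisfies*
$$\mathbb E\,F(S)\ \ge\ (1-13\varepsilon)\,\rho(L)\,\mathrm{OPT}^* .$$
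*Moreover, $\rho(L)\ge1-L\log(2e/L)$ for $L\le2$, and $\rho(L)\ge\log(1+4L)/(6L)$ for all $L$.*

Numerically, $\rho(0.01)\approx0.95$, $\rho(0.1)\approx0.74$ and $\rho(1)\approx0.31$. The assumption $\|M_S\|<1$ of Chang et al. constrains the sum over many examples. Theorem 2 depends only on the size of one example, which can be $N$ times smaller.

Large $L$ is harmless in directions that the optimum measures many times. It can also be offset by further passes if weights are allowed.

**Corollary 1 (Data-dependent guarantee).** *Let $w$ attain $\mathrm{OPT}^*$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M_w$, and put $L_a=L/(1+\lambda_a)$. Under the hypotheses of Theorem 2,*
$$\mathbb E\,F(S)\ge(1-13\varepsilon)\sum_{a:\,L_a\le1}\big(1-2L_a\log(e/L_a)\big)\log(1+\lambda_a).$$

**Corollary 2 (Weighted selection for every $L$).** *Under the same hypotheses, run SALT on $P$ copies of the data shuffled together, with parameters $\alpha/P$ and $Pk$. Let $\hat w_i$ be the fraction of the copies of $i$ that are kept. Then $\hat w\in[0,1]^N$, $\sum_i\hat w_i\le k$, and*
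$$\mathbb E\,F(\hat w)\ge(1-13\varepsilon)\,\rho(L/P)\,\mathrm{OPT}^*.$$
*In particular, $P=O(1+L\varepsilon^{-1}\log(1/\varepsilon))$ gives ratio $1-O(\varepsilon)$.*

Appendix B proves all three statements.

## 3 Worst-Case Analysis

We next ask whether more memory, or an existing selector, could do better.

**Theorem 3 (Optimality of the rate).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $L=1/n$ for an integer $n\ge n_0$, and let $W\ge0$. There are arbitrarily large $N$ and $k$ for which every online selector satisfies, on some dataset with this $L$,*
$$\mathbb E\,F(S)\le\big(1-cL\log(1/L)\big)\,\mathrm{OPT}.$$
*This holds even if the selector has unlimited time and memory and sees $W$ examples ahead.*

The proof is in Appendix C. The lookahead covers selection from candidate pools of any fixed size. Theorem 2 with $\varepsilon=L$ matches the bound.

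For large $L$, the ratio $\rho(L)$ is within a factor $6$ of the best possible against $\mathrm{OPT}^*$. Indeed, $N$ orthogonal vectors of squared norm $L$ have $\mathrm{OPT}=k\log(1+L)$, while $\mathrm{OPT}^*\to kL$ as $N\to\infty$. We do not claim optimality against $\mathrm{OPT}$ in this regime.

In the next two examples all inner products are nonnegative. The conflict penalty in Algorithm 1 of Chang et al. therefore vanishes, whatever its coefficient.

**The diagonal score has no constant ratio.** Let $d=k$ be a power of two, and let $\phi_1,\dots,\phi_d$ be an orthonormal basis with entries $\pm d^{-1/2}$. Take $k$ copies of $\sqrt L\,\phi_1$ and one copy of each $\sqrt{L/2}\,\phi_a$. With the Fisher matrix replaced by its diagonal, a candidate's gain is an increasing function of its norm. The rule therefore takes the $k$ copies and obtains $\log(1+kL)$, whereas $\mathrm{OPT}\ge k\log(1+L/2)$.

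**Exact greedy does not approach the optimum as $L\to0$.** Let $d=2$, let $k$ be even, and put $\delta=4/k$. Take $k$ copies each of $\sqrt\delta\,(\sqrt{3/2},0)$, $\sqrt\delta\,(1,\frac12)$ and $\sqrt\delta\,(1,-\frac12)$, so that $L=6/k$. After choosing $x/\delta$ vectors of the first type, greedy prefers that type as long as
$$\frac{3/2}{1+3x/2}>\frac1{1+3x/2}+\frac14,$$
that is, while $x<2/3$. It therefore ends with $x\ge2/3$. By Hadamard's inequality its determinant is at most $(5+x/2)(2-x/4)\le88/9$. Equal numbers of the other two types give determinant $10$. The ratio is below $0.991$ for every even $k$.

## 4 Methodology

SALT uses the parameters
$$m=\Big\lceil\frac8{\varepsilon^2}\log\frac{4N}\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac{\log(1+3NL/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil,\qquad p=(1-4\varepsilon)\frac kN .$$
The scales are $u_j=(1+\varepsilon)^{-j}$ for $0\le j\le J$. Their weights are $b_j=u_j-u_{j+1}$ for $j<J$, and $b_J=u_J$.

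**Algorithm 1 (SALT).** Draw standard Gaussian vectors $z_1,\dots,z_m$. Set $y_{j\ell}=z_\ell$ for all $j,\ell$, and $\tau=\varepsilon^2\rho(L)\log(1+L)$. For $t=1,\dots,N$, on receiving $v$:

1. *Shrink.* Set $y_{j\ell}\leftarrow y_{j\ell}+(z_\ell-y_{j\ell})/t$ for all $j,\ell$.
2. *Score.* With $\eta_j=u_jN/t$, compute
$$\sigma=\frac1m\sum_{j,\ell}\frac{b_j\,(v^\top y_{j\ell})^2}{1+\eta_j\|v\|^2}.$$
3. *Decide.* If $\sigma\ge\tau$ and fewer than $k$ examples have been kept, keep this one and set $x=1$. Otherwise set $x=0$.
4. *Fit.* If $x=1$, set, for all $j,\ell$,
$$y_{j\ell}\leftarrow y_{j\ell}-\frac{\eta_j\,v^\top y_{j\ell}}{1+\eta_j\|v\|^2}\,v .$$
5. *Reprice.* Set $\tau\leftarrow\tau\,(1+\varepsilon(x-p))$.

### 4.1 Alignment Score

After round $t$, the vector $z_\ell-y_{j\ell}$ has the form $\frac1t\sum_{i\in S}c_iv_i$, where each signed coefficient $c_i$ is fixed when $i$ is kept. It is thus a running mean of selected gradients. The number $v^\top y_{j\ell}$ is the gap between the teacher label $v^\top z_\ell$ and the alignment of $v$ with this mean. The factor $N/t$ extrapolates the current selection to the end of the stream. An example is therefore judged against the set that SALT expects to finish with, whereas greedy judges it against the current set.

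### 4.2 Efficient Implementation

The state consists of $(J+2)m$ vectors, a threshold and two counters. Kept examples are output and never read again. A round costs $O(Jmd)$ operations. Since $N\ge\varepsilon^{-3}$, this gives the resource bounds of Theorem 2. We have not optimized constants.

## 5 Related Work

**Information-based Selection.** Deb et al. (2025) and Chang et al. (2026) select fine-tuning data by Fisher log-determinants. Zhao et al. (2026) run a streaming submodular algorithm on projected gradients. Their cost is quadratic in the projected dimension, and their guarantee concerns the projected objective. Curvature bounds improve on $1-1/e$ when the whole Gram matrix has bounded norm (Sviridenko et al., 2017).

**Online Design.** The closest work on our selection problem is by Eghbali et al. (2018), who prove competitive ratios in adversarial order, and by Pronzato and Wang (2021), who prove asymptotic optimality of a threshold rule for i.i.d. data in fixed dimension. Both maintain a $d\times d$ matrix. We follow Agrawal and Devanur (2015) in applying online learning to the dual of a random-order concave program. The dual step is an implicit form of gradient descent for strongly convex losses (Hazan et al., 2007; Kulis and Bartlett, 2010), and multiplicative prices are standard in online packing. Theorem 3 is in the spirit of the logarithmic regret bound of Lueker (1998).

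**Random Probes.** Trace estimators have been used in experimental design (Alexanderian et al., 2014) and in greedy determinant maximization (Han et al., 2017). Prediction error on random targets is used as a novelty score by Burda et al. (2019) and as a substitute for elliptical bonuses by Ash et al. (2022). Identity (2) below is known from work on determinantal point processes (Dereziński et al., 2020). We use it to obtain uniformity over subsets.

To our knowledge, no earlier one-pass selector achieves any constant ratio for the exact objective with memory nearly linear in $d$, even for small fixed $L$.

## 6 Conclusion and Future Work

Alignment with polylogarithmically many running means suffices to select for the full Fisher log-determinant in one shuffled pass. As the per-example signal decreases, the loss vanishes at the best rate available to any online selector. It remains open whether nearly linear memory allows a ratio independent of $L$, or a constant ratio in adversarial order. Our results concern the information objective, and we have not tested their effect on downstream accuracy.

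# Appendix

## A Proof: Uniform Probing

Call $T\subseteq\{1,\dots,N\}$ *independent* if the vectors $(v_i)_{i\in T}$ are linearly independent. Let $P_T$ be the orthogonal projection onto their span.

**Projections.** If $T$ is independent and $|T|=r\ge1$, then $\sum_\ell\|P_Tz_\ell\|^2$ is chi-squared with $mr$ degrees of freedom. By the standard chi-squared tail bound, (1) fails for $X=P_T$ with probability at most
$$2e^{-mr\varepsilon^2/8}\le2\big(\delta/(4N)\big)^r.$$
There are at most $N^r$ sets of size $r$, and $2\sum_{r\ge1}(\delta/4)^r\le\delta$. So with probability at least $1-\delta$, (1) holds for every $P_T$. It then holds on the whole closed convex cone generated by these projections. It remains to show that both matrices in the theorem lie in this cone.

**Mixtures.** Fix $w$. Let $\Gamma(T)$ be the Gram determinant of $(\sqrt{w_i}\,v_i)_{i\in T}$, with $\Gamma(\varnothing)=1$. It is nonnegative and vanishes unless $T$ is independent. Expansion in principal minors gives $\det(I+M_w)=\sum_T\Gamma(T)$. The same expansion with one more vector $z$ gives
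$$\det(I+M_w+zz^\top)=\sum_T\Gamma(T)\big(1+\|z-P_Tz\|^2\big).$$
The left side equals $\det(I+M_w)\,(1+z^\top(I+M_w)^{-1}z)$. Since $z$ is arbitrary,
$$M_w(I+M_w)^{-1}=\sum_T\frac{\Gamma(T)}{\det(I+M_w)}\,P_T .\tag{2}$$
Thus the first matrix lies in the cone for every $w$. So does the second, because
$$\log(I+M_w)=\int_0^1M_{uw}(I+M_{uw})^{-1}\,\frac{du}u.\qquad\blacksquare$$

## B Proof: Guarantee for SALT

Write $\rho=\rho(L)$. Let $w$ attain $\mathrm{OPT}^*$, and let $\lambda_1,\dots,\lambda_d\in[0,NL]$ be the eigenvalues of $M_w$. Define
$$f(\kappa)=\sum_a\lambda_a\,q(\lambda_a+\kappa L),\qquad \Phi=\int_0^1f\Big(\frac1{s(1-s)}\Big)\,ds .$$
The function $f$ is decreasing. We will prove
$$\mathbb E\,F(S)\ge(1-13\varepsilon)\,\Phi.\tag{3}$$

To compare $\Phi$ with $\mathrm{OPT}^*$, note that $1+u(\lambda+c)\le(1+u\lambda)(1+uc)$ for $\lambda,c\ge0$. Chebyshev's integral inequality for two decreasing functions then gives $q(\lambda+c)\ge q(\lambda)q(c)$. Hence
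$$\Phi\ge\rho\,\mathrm{OPT}^*\ge\rho\log(1+L).\tag{4}$$
So (3) implies the ratio in Theorem 2.

The conclusion of Theorem 1 holds for SALT's probes with probability at least $1-\varepsilon$, independently of the arrival order. **Until the last step of B.4, we fix probes for which it holds.**

### B.1 Reduction to One Quadratic Problem

Let $\mathcal H$ be the space of arrays $y=(y_{j\ell})$ of vectors in $\mathbb R^d$, with inner product
$$\langle y,y'\rangle=\frac1m\sum_{j,\ell}\frac{b_j}{u_j}\,y_{j\ell}^\top y'_{j\ell}$$
and norm $|\cdot|$. Let $z\in\mathcal H$ have entries $z_{j\ell}=z_\ell$. Let $B_i$ be the positive semidefinite operator that acts on entry $(j,\ell)$ as $u_jv_iv_i^\top$, and put $B_S=\sum_{i\in S}B_i$.

For a positive semidefinite operator $B$ and $\kappa\ge0$, define
$$h(B)=\min_y\big\{|z-y|^2+\langle y,By\rangle\big\}=\langle z,B(I+B)^{-1}z\rangle,\qquad B^{[\kappa]}=B(I+\kappa B)^{-1}.$$
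The function $h$ is nonnegative and monotone, and $h(cB)\le c\,h(B)$ for $c\ge1$. Also $(B^{[\kappa]})^{[\beta]}=B^{[\kappa+\beta]}$.

**Lemma 1 (Comparison).** *For every set $S$ and every $0\le\kappa\le2N$,*
$$h(B_S)\le(1+\varepsilon)F(S),\qquad h\Big(\sum_iw_iB_i^{[\kappa]}\Big)\ge(1-2\varepsilon)f(\kappa).$$

*Proof.* Let $\psi(x)=\sum_jb_j/(1+u_jx)$. This is a lower Riemann sum for $q(x)$, so $\psi\le q$.

For $0\le x\le3NL$, we have $1+u_jx\le(1+\varepsilon)(1+ux)$ whenever $j<J$ and $u\in[u_{j+1},u_j]$. The same holds for $j=J$ and $u\in[0,u_J]$, because $u_Jx\le\varepsilon$. Hence $\psi(x)\ge q(x)/(1+\varepsilon)$ in this range.

Apply (1) to $u_jM_S(I+u_jM_S)^{-1}$ for each $j$. Summing over the eigenvalues $\mu$ of $M_S$, we get
$$h(B_S)\le(1+\varepsilon)\sum_\mu\mu\,\psi(\mu)\le(1+\varepsilon)F(S).$$

On entry $(j,\ell)$, the operator $\sum_iw_iB_i^{[\kappa]}$ dominates $u_jM_w/(1+\kappa u_jL)$. Monotonicity and (1) give
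$$h\Big(\sum_iw_iB_i^{[\kappa]}\Big)\ge(1-\varepsilon)\sum_a\lambda_a\,\psi(\lambda_a+\kappa L)\ge\frac{1-\varepsilon}{1+\varepsilon}f(\kappa).\qquad\blacksquare$$

### B.2 Scores Certify Information

Let $i_t$ be the example arriving in round $t$. Let $\sigma_t$, $\tau_t$ and $x_t$ be the score, threshold and decision in that round. Let $y_t\in\mathcal H$ be the state after step 1, and $y_t^+$ the state at the end of the round, with $y_0^+=z$. In this notation,
$$y_t=\frac{(t-1)y_{t-1}^++z}t,\qquad \sigma_t=\big\langle y_t,B_{i_t}^{[N/t]}y_t\big\rangle,\qquad y_t^+=\Big(I+x_t\frac NtB_{i_t}\Big)^{-1}y_t .$$
Both $y_t$ and $\tau_t$ are determined by $i_1,\dots,i_{t-1}$.

**Lemma 2 (Accounting).** *For every arrival order, the output $S$ satisfies*
$$h(B_S)\ge\sum_{t=1}^N\Big(\frac{|z-y_t|^2}N+x_t\sigma_t\Big).$$

*Proof.* Let $D_t$ be the sum of the first $t$ terms, and $S_t$ the set kept by time $t$. We show by induction that, for all $y$,
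$$\frac tN|z-y|^2+\langle y,B_{S_t}y\rangle\ge D_t+\frac tN|y-y_t^+|^2 .$$
This is trivial for $t=0$. Since $y_t$ is the weighted mean of $y_{t-1}^+$ and $z$,
$$\frac{t-1}N|y-y_{t-1}^+|^2+\frac1N|y-z|^2\ge\frac tN|y-y_t|^2+\frac1N|z-y_t|^2 .$$
Next, the quadratic $\frac tN|y-y_t|^2+x_t\langle y,B_{i_t}y\rangle$ attains its minimum $x_t\sigma_t$ at $y_t^+$. By strong convexity it is at least $x_t\sigma_t+\frac tN|y-y_t^+|^2$. These two inequalities give the induction step. Finally, take $t=N$ and minimize over $y$. $\blacksquare$

**Lemma 3 (Budget).** *For every arrival order, fewer than $k$ examples are kept. Consequently $x_t=\mathbf 1\{\sigma_t\ge\tau_t\}$ for all $t$. Moreover, $\sum_t\tau_t(x_t-p)\ge-\varepsilon\Phi$.*

*Proof.* Suppose that the $k$-th example is kept in round $t$. By Lemmas 1 and 2,
$$\tau_t\le\sigma_t\le h(B_S)\le2k\log(1+L).$$
On the other hand, $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, and $(x-p)^2\le x+p$ for $x\in\{0,1\}$. Since $pN=(1-4\varepsilon)k$ and $\varepsilon k\ge1$,
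$$\log(\tau_t/\tau_1)\ge\varepsilon(k-1-pN)-\varepsilon^2(k+pN)\ge2\varepsilon^2k-\varepsilon\ge\varepsilon^2k .$$
With $a=\varepsilon^2k$, the two bounds give $e^a\le2a/(\varepsilon^4\rho)$. But the hypothesis on $k$ gives $a\ge180\log(1/(\varepsilon\rho))$. Thus $e^{a/2}>2a$ and $e^{a/2}>1/(\varepsilon^4\rho)$, a contradiction.

For the last claim, step 5 telescopes:
$$\sum_t\tau_t(x_t-p)=\frac{\tau_{N+1}-\tau_1}\varepsilon\ge-\varepsilon\rho\log(1+L).$$
Now apply (4). $\blacksquare$

### B.3 The Unseen Examples Retain the Optimum

The following bound has no dependence on the dimension.

**Lemma 4 (Subsampling).** *Let $C_1,\dots,C_N$ be positive semidefinite operators on $\mathcal H$. Let $R$ be a uniformly random $n$-subset of $\{1,\dots,N\}$, where $n\ge1$, and put $\beta=N/n$. Then*
$$\mathbb E\,h\Big(\beta\sum_{i\in R}w_iC_i\Big)\ge h\Big(\sum_iw_iC_i^{[\beta]}\Big).$$

*Proof.* Define
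$$A=\sum_iw_iC_i^{[\beta]},\qquad y^*=(I+A)^{-1}z,\qquad \zeta_i=(I+\beta C_i)^{-1}y^*,\qquad a_i=w_iC_i\zeta_i .$$
Then $\sum_ia_i=Ay^*$. Put $\xi_i=\beta\,\mathbf 1\{i\in R\}$ and $a=\sum_i\xi_ia_i$.

For every $y$ we have $\langle y,C_iy\rangle\ge2\langle y,C_i\zeta_i\rangle-\langle\zeta_i,C_i\zeta_i\rangle$. Substituting this in the definition of $h$ and minimizing over $y$ gives
$$h\Big(\sum_i\xi_iw_iC_i\Big)\ge2\langle z,a\rangle-|a|^2-\sum_i\xi_iw_i\langle\zeta_i,C_i\zeta_i\rangle .\tag{5}$$
We have $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^2=\beta$. For $i\ne i'$, the moment $\mathbb E\xi_i\xi_{i'}$ is a constant $c\in[0,1]$. Using $w_i^2\le w_i$,
$$\mathbb E|a|^2=c\,|Ay^*|^2+(\beta-c)\sum_i|a_i|^2\le|Ay^*|^2+\beta\sum_iw_i|C_i\zeta_i|^2 .$$
Also $\beta|C_i\zeta_i|^2+\langle\zeta_i,C_i\zeta_i\rangle=\langle y^*,C_i^{[\beta]}y^*\rangle$. The right side of (5) therefore has expectation at least
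$$2\langle z,Ay^*\rangle-|Ay^*|^2-\langle y^*,Ay^*\rangle=\langle z,Ay^*\rangle=h(A).\qquad\blacksquare$$

### B.4 Main Bound

**One round.** Fix $t$. Let $R=\{i_t,\dots,i_N\}$, $n=N-t+1$ and $\beta=N/n$. Given the past, $R$ is determined and $i_t$ is uniform in $R$. Define
$$A_t=\beta\sum_{i\in R}w_iB_i^{[N/t]},\qquad \mathcal E_t=\Big\{\beta\sum_{i\in R}w_i\le(1+\varepsilon)k\Big\},\qquad \gamma=\frac{1-4\varepsilon}{1+\varepsilon}.$$
The number $x'_t=\gamma\,\mathbf 1_{\mathcal E_t}w_{i_t}$ lies in $[0,1]$, and its mean given the past is at most $p$. By Lemma 3, $x_t(\sigma_t-\tau_t)\ge x'_t(\sigma_t-\tau_t)$. Hence
$$\mathbb E\big[x_t\sigma_t-\tau_t(x_t-p)\mid\text{past}\big]\ge\mathbb E[x'_t\sigma_t\mid\text{past}]=\frac\gamma N\mathbf 1_{\mathcal E_t}\langle y_t,A_ty_t\rangle .$$
Add $|z-y_t|^2/N$ to both sides. Whatever $y_t$ is, $|z-y_t|^2+\langle y_t,A_ty_t\rangle\ge h(A_t)$. Summing over $t$ and using Lemmas 2 and 3, we obtain
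$$\mathbb E\,h(B_S)\ge\frac\gamma N\sum_{t=1}^N\mathbb E\big[\mathbf 1_{\mathcal E_t}h(A_t)\big]-\varepsilon\Phi .\tag{6}$$

**Removing the indicator.** Consider a round with $n\ge\varepsilon N$. Put
$$\kappa_t=\frac Nt+\frac Nn\le2N,\qquad H_t=h\Big(\sum_iw_iB_i^{[\kappa_t]}\Big).$$
Lemma 4 gives $\mathbb E\,h(A_t)\ge H_t$. Since $N/t\ge1$, we have $B_i^{[N/t]}\preceq(1+\beta)B_i^{[\kappa_t]}$. So always
$$h(A_t)\le\beta(1+\beta)H_t\le2\varepsilon^{-2}H_t .$$

Chernoff's bound states that a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $(1+\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/3}$. It remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). With $\mu=kn/N\ge\varepsilon k$, it gives $\Pr(\mathcal E_t^c)\le e^{-\varepsilon^3k/3}\le\varepsilon^3$. Together with Lemma 1, this yields
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}h(A_t)\big]\ge(1-2\varepsilon)H_t\ge(1-2\varepsilon)^2f(\kappa_t).$$

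**Summing.** The intervals $[\frac{t-1}N,\frac tN]$ of these rounds cover $[0,1-\varepsilon]$. For $s$ in the $t$-th interval,
$$\kappa_t\le\frac1s+\frac1{1-s}=\frac1{s(1-s)}.$$
The integrand of $\Phi$ is symmetric about $1/2$ and decreasing on $[1/2,1]$, so its integral over $[0,1-\varepsilon]$ is at least $(1-\varepsilon)\Phi$. The remaining rounds contribute nonnegative terms to (6). Therefore
$$\mathbb E\,h(B_S)\ge\big(\gamma(1-2\varepsilon)^2(1-\varepsilon)-\varepsilon\big)\Phi\ge(1-11\varepsilon)\Phi .$$
By Lemma 1, $\mathbb E\,F(S)\ge(1-12\varepsilon)\Phi$ for the fixed probes. Such probes occur with probability at least $1-\varepsilon$, and $F\ge0$ always. This proves (3). Step 3 enforces the budget for all probes.

### B.5 Estimates on $\rho$ and the Corollaries

For $0<c\le1$, the identity $\frac1{s(1-s)}=\frac1s+\frac1{1-s}$ gives
$$\int_0^1\min\Big\{1,\frac c{s(1-s)}\Big\}ds\le2\int_0^1\min\Big\{1,\frac cs\Big\}ds=2c\log\frac ec .\tag{7}$$
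Since $1-q(x)\le\min\{1,x/2\}$, taking $c=L/2$ gives the first bound on $\rho$. The second follows by integrating
$$q\Big(\frac L{s(1-s)}\Big)\ge\frac{s(1-s)}L\log(1+4L).$$
This completes the proof of Theorem 2.

For Corollary 1, note that $1+u(\lambda+c)\le(1+u\lambda)\big(1+\frac c{1+\lambda}\big)$ when $0\le u\le1$. Hence
$$\lambda\,q(\lambda+c)\ge\Big(1-\min\Big\{1,\frac c{1+\lambda}\Big\}\Big)\log(1+\lambda).$$
Insert this in (3), and apply (7) with $c=L_a$ to each term with $L_a\le1$.

For Corollary 2, the copied instance has parameter $L/P$ and the same $\mathrm{OPT}^*$, and its selected set has utility $F(\hat w)$. It satisfies the budget hypothesis because $\rho$ is decreasing. $\blacksquare$

## C Proof: Lower Bound for Online Selectors

We construct a random dataset in which the right threshold must be learned separately in each coordinate. Fix $n$ and $W$, put $N=nd$, and let $d\to\infty$. All $o(\cdot)$ terms are uniform over selectors.

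**Construction.** Independently for each coordinate $a$, draw $\theta_a$ uniformly from $[0,1]$. Given $\theta_a$, draw $n$ independent *sizes*. Each size is

- uniform on $(0,1)$ with probability $1/2$,
- equal to $1$ with probability $\theta_a/2$,
- equal to $0$ otherwise.

A size $\omega$ gives the example $v=\sqrt{\omega/n}\,e_a$. With probability $1-o(1)$ some size equals $1$, and then $L=1/n$.

Consider one coordinate and drop the index $a$. List its sizes $\omega_1,\dots,\omega_n$ in order of arrival, with decisions $x_1,\dots,x_n$. Define
$$X=\frac1n\sum_tx_t\omega_t,\qquad U=\log(1+X)-\frac1{2n}\sum_tx_t .$$
Summing over coordinates,
$$F(S)=\sum_aU_a+\frac{|S|}{2n},\qquad 0\le F(S)\le d\log2 .\tag{8}$$

**An oracle that knows $\theta$.** Let $r=\sqrt{21+2\theta}-4\in(\frac12,1)$. The oracle decides $x_t^*=\mathbf 1\{\omega_t\ge r\}$, and we mark its quantities with a star. Given $\theta$, the variable $X^*$ has mean $\mu=(1-r^2)/4+\theta/2$ and variance at most $1/(4n)$. The definition of $r$ gives $1+\mu=2r$.

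For any decisions, the tangent to $\log(1+X)$ at $\mu$ yields
$$U\le G(x):=\log(1+\mu)-\frac\mu{2r}+\frac1{2rn}\sum_tx_t(\omega_t-r).$$
The gap in this inequality is at most $(X-\mu)^2/2$, so $\mathbb E\,U^*\ge\mathbb E\,G(x^*)-1/(8n)$. Since $r<1$,
$$\mathbb E\,U^*-\mathbb E\,U\ge\frac1{2n}\sum_{t=1}^n\mathbb E\big[|\omega_t-r|\,\mathbf 1\{x_t\ne x_t^*\}\big]-\frac1{8n}.\tag{9}$$

**The cost of learning $\theta$.** Condition on the selector's random bits, the sequence of coordinate labels, and all data in the other coordinates. These are independent of $(\theta,\omega_1,\dots,\omega_n)$. With probability $1-o(1)$, no two examples of our coordinate lie within $W$ positions of each other. On that event, $x_t$ is a function of $\omega_1,\dots,\omega_t$.

Condition further on $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$. With probability $1/2$ the size $\omega_t$ is of the uniform type, and then it carries no information about $\theta$. Let $r'$ and $r''$ be independent draws from the posterior of $r$. If $\omega_t$ lies between them, either decision is wrong for one of the two, at cost at least $\min\{|\omega_t-r'|,|\omega_t-r''|\}$. This minimum integrates to $(r'-r'')^2/4$ over that interval. Averaging over the two draws, the conditional value of the $t$-th expectation in (9) is at least
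$$\frac12\cdot\frac12\cdot\frac{\mathbb E(r'-r'')^2}4=\frac{\operatorname{Var}(r\mid\omega_{<t})}8\ge\frac{\operatorname{Var}(\theta\mid\omega_{<t})}{184}.$$
The last step uses $dr/d\theta\ge1/\sqrt{23}$.

The earlier sizes reveal $j\le t-1$ Bernoulli$(\theta)$ trials, where $j$ is independent of $\theta$. Under a uniform prior, the expected posterior variance after $j$ trials is $1/(6(j+2))$. Hence (9) gives $\mathbb E\,U^*-\mathbb E\,U\ge\Delta_n-o(1)$, where
$$\Delta_n=\frac1n\Big(\frac1{2208}\sum_{t=1}^n\frac1{t+1}-\frac18\Big)\ge\frac{c\log n}n\qquad(n\ge n_0)$$
for suitable absolute constants $c$ and $n_0$.

**The budget.** Let $S^*$ be the oracle's set, and put $k=\lceil\mathbb E|S^*|+nd^{2/3}\rceil$. Since $N/4\le\mathbb E|S^*|\le N/2$, we have $k\to\infty$, and $k\le N$ for large $d$. The coordinates are independent, so Chebyshev's inequality gives $|S^*|\le k$ with probability $1-o(1)$. By (8),
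$$\mathbb E\,\mathrm{OPT}\ge\sum_a\mathbb E\,U_a^*+\frac k{2n}-o(d),\qquad \mathbb E\,F(S)\le\sum_a\mathbb E\,U_a+\frac k{2n}.$$
Thus $\mathbb E[\mathrm{OPT}-F(S)]\ge\Delta_nd-o(d)$. Datasets with $L\ne1/n$ contribute $o(d)$ to this expectation. For large $d$, some dataset with $L=1/n$ therefore satisfies
$$\mathrm{OPT}-\mathbb E\,F(S)\ge\Delta_n\,d\log2\ge cL\log(1/L)\,\mathrm{OPT}.\qquad\blacksquare$$
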